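# The Computational Price of Beliefs in Contextual Bandits with Latent State Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose contexts and rewards are driven by an unknown hidden Markov model [HMM]. Regret is measured against the strategy that knows the beliefs, that is, the posterior distributions of the hidden state given the contexts. Earlier guarantees require a subroutine that estimates these beliefs. We remove it and keep only the forgetting condition. With $X$ contexts and forgetting rate $\gamma$, let $\kappa=\ln X/\ln(1/\gamma)$. For $\kappa\ge4$, we give a polynomial-time strategy with regret $T^{(\kappa+2)/(\kappa+4)+\varepsilon}$, up to factors polynomial in the size of the model. Under the noisy XOR conjecture, no polynomial-time strategy has an exponent below $(\kappa+2)/(\kappa+4)$. For $\kappa<4$, we locate the best exponent within $1/23$. The exponent drops to $1/2$ if the beliefs are supplied or if computation is unlimited. Under the conjecture, unknown beliefs therefore force a polynomial-time exponent of at least $3/4$ exactly when $X\gamma^4\ge1$.

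## 1. Introduction and Related Works

We work in the model of Li and Stoltz (2026), in which a hidden Markov chain determines both the law of the contexts and the parameter of a linear reward function. They prove a regret bound of order $T^{7/8}$ for it, and one of order $T^{3/4}$ for the simplified model of Nelson et al. (2022). They ask whether $T^{7/8}$ can be improved, and whether the estimation of beliefs makes $T^{3/4}$ inevitable.

**Motivation.** Both bounds assume a subroutine that estimates the beliefs at the parametric rate. The subroutine they exhibit is spectral. It needs an invertible transition matrix and an emission matrix of full column rank, hence no more hidden states than contexts. Assuming such a subroutine sets aside the difficult part of the question. We ask what unknown beliefs cost when the HMM is only known to forget its initial state.

**Specific literature review.** Azizzadenesheli et al. (2016) and Zhou et al. (2021) also use spectral methods, under rank conditions. Without such conditions, HMMs can encode noisy parities (Mossel and Roch, 2005).

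The closest hardness results are those of Sharan et al. (2018) on predicting the next observation; see also Han et al. (2024). They show, under complexity assumptions, that efficient predictors may need a number of samples exponential in the relevant window length. Their upper and lower bounds match only up to the constant in the exponent, and they involve neither a forgetting rate nor bandit feedback. Here windows have length of order $\ln T$, so that constant determines the power of $T$ in the regret.

We rely on several known ideas. Low-rank probability matrices can be learned from a number of samples proportional to their side (Huang et al., 2018), and noisy XOR is the obstacle to doing better for tensors (Barak and Moitra, 2016). Our regression step builds on online matrix prediction (Hazan et al., 2012), with the log-determinant penalty of Christiano (2014). Exploration uses inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Temporal dependence is handled by interleaving, as in Abélès et al. (2025).

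### Main Contributions; Comparison to Li and Stoltz (2026)

**Contribution 1: An efficient strategy under forgetting alone.** Our strategy needs no rank, identifiability, positivity or stationarity condition, and it never estimates the HMM. The main new tool is an expansion of the expected reward as a sum of blockwise low-rank matrices whose entries decrease geometrically.

**Contribution 2: A matching computational lower bound.** We embed noisy XOR in an HMM with any prescribed $X$ and $\gamma$, without loss in the exponent. The resulting lower bound holds even in the simplified model. It matches the upper bound throughout the range where the exponent is at least $3/4$.

### Outline

Section 2 describes the setting and Section 3 the strategy. Section 4 states the results and sketches the main argument. Complete proofs are in Appendices A to C.

## 2. Settings, Notation, and Regret Definitions

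### 2.1 Latent Dynamic and Learning Protocol

There are $K$ actions and a finite set $\mathcal X$ of $X\ge2$ contexts. A Markov chain $(h_t)$ on $[H]$ has transition matrix $M$ and an arbitrary initial law. The context $x_t$ is drawn from $\nu_{h_t}$. The learner sees $x_t$, picks $a_t$, and observes $r_t(a_t)$ only.

Given a transfer function $\varphi$ and unknown parameters $\theta_h^\star\in\mathbb R^d$, let $c_{a,x}$ be the column vector $(\varphi(a,x)^\top\theta^\star_h)_{h\in[H]}$. The belief is the row vector $b_t=\mathbb P(h_t=\cdot\mid x_{1:t})$, and we set $\mu_t(a)=b_t\,c_{a,x_t}$. The general and the simplified reward models are
$$r_t(a)=c_{a,x_t}(h_t)+\eta_t(a),\tag{1}$$
$$r_t(a)=\mu_t(a)+\eta_t(a).\tag{2}$$
All our results hold in both. Given $h_t$, later states and contexts are independent of everything generated up to round $t$. The learner's random draws are independent of the environment.

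**Assumption 2.1 (rewards).** All entries of the $c_{a,x}$ lie in $[-1,1]$. Given $h_{1:t}$, $x_{1:t}$ and the earlier noise terms, $\eta_t(a)$ has mean zero and second moment at most $C_\eta$.

**Assumption 2.2 (forgetting at rate $\gamma\in(0,1)$).** For $s\le t$ and all states $h,h'$, whenever both conditional laws are defined,
$$\big\|\mathbb P(h_t=\cdot\mid h_s=h,\,x_{s+1:t})-\mathbb P(h_t=\cdot\mid h_s=h',\,x_{s+1:t})\big\|_1\le2\gamma^{t-s}.$$

Li and Stoltz make both assumptions for their $T^{7/8}$ bound.

**Notation.** Let $A_x(h,h')=M_{h,h'}\nu_{h'}(x)$. For a word $w$ over $\mathcal X$, let $A_w$ be the product of the $A_x$ along $w$. The word is *feasible* if $A_w\ne0$. Every factor of a feasible word is feasible.

The Bayes update of a distribution $p$ is $p*w=pA_w/(pA_w\mathbf 1)$. We have $p*(uw)=(p*u)*w$ and $b_t=b_s*x_{s+1:t}$. Since $p*w$ is a convex combination of updates of point masses, Assumption 2.2 gives
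$$\|p*w-p'*w\|_1\le2\gamma^{|w|}\tag{3}$$
whenever both updates are defined. With $p_0$ uniform on $[H]$ and $w$ feasible with last letter $x'$, we write
$$b(w)=p_0*w,\qquad P(x\mid w)=b(w)A_x\mathbf 1,\qquad \mu(a,w)=b(w)\,c_{a,x'}.$$

### 2.2 Regret and Its Exponent

The pseudo-regret is
$$R_T=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$
We fix $X$ and a rational $\gamma$, and call $S=\max\{H,K,d,C_\eta\}$ the size of an instance. The learner knows these parameters and $T$.

A strategy *achieves the exponent* $\alpha$ if, for some constant $C$, it satisfies $\mathbb E[R_T]\le CS^CT^\alpha$ for all instances and horizons. We let $\alpha_{\rm poly}$ be the infimum of the exponents achieved by randomized strategies running in time polynomial in $S$ and $T$. Our bounds involve
$$\kappa=\frac{\ln X}{\ln(1/\gamma)},\qquad \alpha_-=\frac{\kappa+2}{\kappa+4},\qquad \alpha_+=\max\Big\{\alpha_-,\ \frac{5\kappa+4}{6\kappa+8}\Big\}.$$

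### 2.3 The Hardness Assumption

In noisy $k$-XOR with bias $\delta$, a secret $\zeta$ is drawn uniformly from $\{\pm1\}^N$. Each of $Q$ independent samples consists of a uniform $k$-subset $U\subseteq[N]$ and a sign with mean $\delta\prod_{i\in U}\zeta_i$. Under the null hypothesis, the signs are fair.

**Assumption 2.3 (noisy XOR conjecture).** Fix $k\ge3$. Let $\log_NQ$ and $\log_N\delta$ have finite limits, with $\lim\log_N(Q\delta^2)<k/2$. Then no randomized polynomial-time test distinguishes the two hypotheses with error probabilities tending to $0$.

This is the usual conjectured threshold; see Bresler and Harbuzova (2026, Believed Hardness 2.1). They state it for $Q\le N^k$, which is all we need when $\kappa\ge4$. For larger $Q$, subsets are sampled repeatedly and the threshold is that of tensor PCA. Only our lower bound uses this assumption.

## 3. Algorithm: Multiscale Semidefinite Regression

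### 3.1 Blocks and Classes of Rounds

Let $\beta=1-\alpha_+$. For a small constant $\sigma>0$, set
$$m=\Big\lceil\frac{\sigma\ln T}{\ln(1/\gamma)}\Big\rceil,\quad q=\gamma^m,\quad n=X^m=q^{-\kappa},\quad I=\Big\lceil\frac{1-2\beta}{\kappa\sigma}\Big\rceil,\quad J=\Big\lceil\frac\beta\sigma\Big\rceil,\quad L=Jm.$$
Since $1/(\kappa+2)<\beta\le2/(\kappa+4)$, we have $I<J\le2I$ when $\sigma$ is small.

At round $t$, we cut the window $y=x_{t-L+1:t}$ into blocks $y_J,\dots,y_1$ of length $m$, where $y_1$ is the most recent. We write $y_{j:j'}$ for the word $y_jy_{j-1}\cdots y_{j'}$.

Windows that contain an unlikely context need separate treatment, and we detect them by counting. Take $1\le i<J-I$ and a word $w$ of length $im$. Let $N_s(w)$ count the positions in $[L+2,s]$ that are immediately preceded by $w$, and let $N_s(w,x)$ count those among them that carry $x$. A position $s\ge L+2$ preceded by $w$ is *$i$-rare* if
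$$N_s(w,x_s)\le4q^{i-1}N_s(w)+\Lambda,\qquad\text{where }\Lambda=\ln(TIXn^I).$$

The *class* of a round $t>2L$ is the smallest $i<J-I$ such that none of the positions $t-L+1,\dots,t$ is $i$-rare. If there is no such $i$, the class is $J-I$. Two rounds belong to the same *group* if they have the same class and are congruent modulo $L$.

### 3.2 Predictors and Strategy

Fix a class $i$ and let $\ell_j=\lceil(j-i)/2\rceil$. At each scale $I<j\le J-i$, a pair $z=(a,y)$ has a row index and a column index:
$$\mathrm{row}_j(z)=y_{j:\ell_j},\qquad \mathrm{col}_j(z)=(a,\,y_{\ell_j+i:1}).$$
The disjoint union of the two index sets has $D_j\le2Kn^{(i+j)/2+1}$ elements.

A parameter $\Theta$ consists of a table $\vartheta$ with values in $[-1,1]$ and, for each scale, a positive semidefinite $D_j\times D_j$ matrix $Y_j$ with diagonal entries at most $1$. It predicts
$$f_\Theta(z)=\vartheta(a,y_{I:1})+\sum_{j=I+1}^{J-i}B_j\,Y_j\big(\mathrm{row}_j(z),\mathrm{col}_j(z)\big),\qquad B_j=8H^{2J}q^{j-1}.$$
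Finally, let $T_i=5XLq^{i-2}T$, let $\lambda_j=B_j\sqrt{T_i/D_j}$, and let $g=q^{i-J}$.

> **Box A: Multiscale semidefinite regression**
>
> Play arbitrarily for $2L$ rounds. Then, at each round $t$:
>
> 1. Observe $x_t$. Find the class $i$ and the group $G$ of the round.
> 2. With $z_s=(a_s,x_{s-L+1:s})$, compute a minimizer $\Theta_t$ of the convex function
> $$\Phi_t(\Theta)=\sum_{s\in G,\ s<t}\big(f_\Theta(z_s)-r_s(a_s)\big)^2-\sum_j\lambda_j\ln\det(\mathrm{Id}+Y_j).$$
> 3. Set $\hat r_t(a)=f_{\Theta_t}(a,x_{t-L+1:t})$, and let $\hat a$ maximize $\hat r_t$.
> 4. Play each $a\ne\hat a$ with probability $1/\big(K+g(\hat r_t(\hat a)-\hat r_t(a))\big)$. Play $\hat a$ with the remaining probability.

## 4. Regret Bounds

### 4.1 The Exponent of Polynomial-Time Strategies

**Theorem 4.1.** Fix $X$, $\gamma$ and $\varepsilon>0$. For $\sigma$ small enough, the strategy of Box A can be run in polynomial time. Under Assumptions 2.1 and 2.2, it satisfies
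$$\mathbb E[R_T]\le C\,K(1+C_\eta)\,H^{6J}\,T^{\alpha_++\varepsilon},$$
where $C$ and $J$ depend only on $X$, $\gamma$ and $\varepsilon$.

**Theorem 4.2.** Under Assumption 2.3, for every $X\ge2$ and rational $\gamma\in(0,1)$, no polynomial-time strategy achieves an exponent $\alpha<\alpha_-$. This holds even for $K=2$, $d=1$, rewards in $\{\pm1\}$, and independent uniform contexts.

**Corollary 4.3.** Under Assumption 2.3,
$$\alpha_{\rm poly}=\frac{\ln X+2\ln(1/\gamma)}{\ln X+4\ln(1/\gamma)}\ \ge\ \frac34\qquad\text{whenever }X\gamma^4\ge1.$$
If $X\gamma^4<1$, then $1/2<\alpha_-\le\alpha_{\rm poly}\le\alpha_+<3/4$, and $\alpha_+-\alpha_-<1/23$.

Indeed, $X\gamma^4\ge1$ means $\kappa\ge4$, and
$$\frac{5\kappa+4}{6\kappa+8}-\alpha_-=\frac{\kappa(4-\kappa)}{(\kappa+4)(6\kappa+8)}<\frac1{23}.$$
For example, with $\gamma=1/2$ the exponent is $3/4$ for $X=16$ and $7/8$ for $X=4096$. It tends to $1$ as $X\to\infty$.

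### 4.2 Where the Loss Comes From

The next statement combines standard tools. We include it to show that the loss in Corollary 4.3 requires both unknown beliefs and limited computation.

**Proposition 4.4.** Suppose that Assumptions 2.1 and 2.2 hold.

(a) With unlimited computation, some strategy has $\mathbb E[R_T]\le\mathrm{poly}(S,\ln T)\sqrt T$.

(b) Suppose that $\|\varphi\|_2\le1$ and $\|\theta^\star_h\|_2\le S$. Suppose also that the learner is given distributions $\hat b_t$, computed from $x_{1:t}$, with $\sum_t\mathbb E\|\hat b_t-b_t\|_1^2\le U_T$. Then a polynomial-time strategy has $\mathbb E[R_T]\le\big(\mathrm{poly}(S,\ln T)+2U_T\big)\sqrt T$.

**Comparison to Li and Stoltz (2026).** Their bound on the error of the spectral method makes $U_T$ polylogarithmic in $T$. Under their rank conditions, part (b) therefore replaces both $T^{3/4}$ and $T^{7/8}$ by $\widetilde O(\sqrt T)$, in expectation.

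Without those conditions, Theorem 4.1 still has an exponent below $7/8$ whenever $\kappa<12$. The barrier they suspected then does appear, for computational reasons, and its location depends on $\kappa$.

### 4.3 Proof Sketch for Theorem 4.1

By forgetting, the last $\ell$ contexts determine the expected reward up to $2\gamma^\ell$. Running one bandit algorithm per window balances $T\gamma^\ell$ against $\sqrt{X^\ell T}$, and gives the exponent $(\kappa+1)/(\kappa+2)$. The two halves of a window interact only through one hidden state. This suggests replacing $X^\ell$ by $X^{\ell/2}$, which leads to $\alpha_-$. There are two obstacles.

**Adaptive sampling.** A bandit strategy samples the entries of a matrix unevenly. Under arbitrary sampling, semidefinite regression on a low-rank matrix of side $D$ with entries of size $B$ only guarantees a cumulative squared error of order $B\sqrt{DT}$. This is too large when $B=1$. We therefore telescope over window lengths. The increment at length $\ell$ has entries of size $\gamma^\ell$ and costs $(\gamma X^{1/4})^\ell\sqrt T$. When $X\gamma^4\ge1$, the longest window dominates and nothing is lost.

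**Normalization.** Bayes' rule involves a division, so the increments do not have low rank. We let the two halves overlap, which brings the normalizing factor close to $1$, and replace its inverse by a polynomial of constant degree. After an unlikely context the overlap has to be longer. Such rounds are infrequent enough to tolerate a shorter window, and the classes carry out this exchange.

## 5. Limitations and Future Work

The lower bound is conditional on Assumption 2.3, and its instances violate the rank conditions of spectral methods. We do not determine the exact exponent when $X\gamma^4<1$. Our upper bounds hold in expectation and for finite context sets. The degree of the polynomial in $H$ grows like $1/\varepsilon$, so Box A is not meant as a practical algorithm.

## Appendix A. Proof of Theorem 4.1

Since $R_T\le2T$, we may assume that $T$ exceeds any constant depending on $X$, $\gamma$ and $\sigma$. The first $2L$ rounds cost at most $4L$.

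### A.1 From Regret to Regression

For $t>2L$, set $\tilde\mu_t(a)=(\mathbf e_{h_{t-L}}*x_{t-L+1:t})\,c_{a,x_t}$ in model (1), where $\mathbf e_h$ is the point mass at $h$. In model (2), set $\tilde\mu_t=\mu_t$. By (3), for $1\le\ell\le L$,
$$|\tilde\mu_t(a)-\mu_t(a)|\le2\gamma^L,\qquad|\tilde\mu_t(a)-\mu(a,x_{t-\ell+1:t})|\le2\gamma^\ell.\tag{4}$$

**Lemma A.1.** Suppose that the group of round $t$ is determined by $x_{1:t}$, and that the rounds of a group are congruent modulo $L$. Suppose that $\hat r_t$ is square-integrable and depends only on $x_{1:t}$ and on the earlier actions and rewards of its group. Let actions in the group $G$ be drawn as in Step 4 of Box A, with any $g>0$. For bounded functions $f_t$ determined by $x_{1:t}$, set
$$\mathrm{Reg}_G=\sum_{t\in G}\Big[\big(\hat r_t(a_t)-r_t(a_t)\big)^2-\big(f_t(a_t)-r_t(a_t)\big)^2\Big].$$
Then the expected pseudo-regret over $G$ is at most
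$$g\,\mathbb E[\mathrm{Reg}_G]+\mathbb E\sum_{t\in G}\Big[\frac{2K}g+4\gamma^L+g\big(f_t(a_t)-\tilde\mu_t(a_t)\big)^2\Big].$$

*Proof.* We first recall the inequality of Foster and Rakhlin (2020). Fix a round and let $p$ be the law of $a_t$. Write $e=\hat r_t-\tilde\mu_t$ and $\Delta(a)=\hat r_t(\hat a)-\hat r_t(a)$, and let $a^\star$ maximize $\tilde\mu_t$. Then
$$\sum_ap(a)\big(\tilde\mu_t(a^\star)-\tilde\mu_t(a)\big)=\sum_ap(a)\Delta(a)+\sum_ap(a)e(a)-e(a^\star)-\Delta(a^\star).$$
The first sum is at most $(K-1)/g$. The second is at most $\frac1{2g}+\frac g2\sum_ap(a)e(a)^2$. Since $1/p(a^\star)\le K+g\Delta(a^\star)$, we also have
$$-e(a^\star)\le\frac g2\,p(a^\star)e(a^\star)^2+\frac{K+g\Delta(a^\star)}{2g}.$$
The total is thus at most $2K/g+g\sum_ap(a)e(a)^2$. Replacing $\tilde\mu_t$ by $\mu_t$ in the regret costs $4\gamma^L$, by (4).

Now let $\mathcal G_t$ be generated by $x_{1:t}$, by the states and noise terms up to round $t-L$, and by the learner's draws up to round $t$. Both $\hat r_t$ and $a_t$ are $\mathcal G_t$-measurable. The Markov property at time $t-L$ gives $\mathbb E[r_t(a_t)\mid\mathcal G_t]=\tilde\mu_t(a_t)$. Hence
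$$\mathbb E[\mathrm{Reg}_G]=\mathbb E\sum_{t\in G}\Big[\big(\hat r_t(a_t)-\tilde\mu_t(a_t)\big)^2-\big(f_t(a_t)-\tilde\mu_t(a_t)\big)^2\Big],\tag{5}$$
and the lemma follows. ∎

### A.2 Properties of the Classes

**Lemma A.2.** Class $i$ contains at most $T_i$ rounds. Moreover, on an event $\mathcal E$ of probability at least $1-1/T$, for all $i<J-I$, every position $s\ge L+2$ that is not $i$-rare satisfies $P(x_s\mid x_{s-im:s-1})\ge q^{i-1}$.

*Proof.* The first claim is trivial for $i=1$. For $i\ge2$, a round of class $i$ has an $(i-1)$-rare position in its window. The $k$-th occurrence of a pair $(w,x)$ can be $(i-1)$-rare only if $k\le4q^{i-2}N_T(w)+\Lambda$. Summing over pairs, the class contains at most
$$L\big(4Xq^{i-2}T+Xn^{i-1}\Lambda\big)$$
rounds. Now $i-1\le J/2-1\le\beta/(2\sigma)$, so that
$$(n/q)^{i-1}=O\big(T^{(\kappa+1)\beta/2}\big)=O\big(T^{(\kappa+1)/(\kappa+4)}\big).$$
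Thus $n^{i-1}\Lambda\le q^{i-2}T$ for large $T$, which proves the first claim.

For the second, fix $i$, a feasible $w$ of length $im$, and $x$ with $P(x\mid w)<q^{i-1}$. At a position preceded by $w$, the probability of $x$ given the earlier contexts is at most $P(x\mid w)+q^i\le2q^{i-1}$, by (3). Since $2(\mathrm e-1)\le4$, the process
$$\exp\big(N_s(w,x)-4q^{i-1}N_s(w)\big)$$
is a supermartingale. By Ville's inequality, it exceeds $\mathrm e^\Lambda$ at some time with probability at most $\mathrm e^{-\Lambda}$. If it never does, all occurrences of $(w,x)$ are $i$-rare. A union bound over at most $IXn^I$ triples $(i,w,x)$ concludes. ∎

### A.3 The Multiscale Expansion

**Lemma A.3.** For each class $i$ there is a deterministic parameter $\Theta^\star$ such that, on $\mathcal E$, every round $t$ of class $i$ and every action $a$ satisfy
$$\big|f_{\Theta^\star}(a,x_{t-L+1:t})-\tilde\mu_t(a)\big|\le3q^{J-i}.$$

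*Proof.* For $i=J-I$ there is no matrix. We take $\vartheta^\star(a,y_{I:1})=\mu(a,y_{I:1})$ on feasible words, and (4) gives the claim. From now on $i<J-I$, and in particular $i<I$.

*Step 1: The normalizing factor is close to $1$.* Consider words $w$ and $v$ with $|w|=im$ and $1\le|v|\le L$. Call $wv$ *regular* if it is feasible and each letter $x$ of $v$ satisfies $P(x\mid w')\ge q^{i-1}$, where $w'$ consists of the $im$ letters that precede it in $wv$.

We claim that if $uw$ is feasible and $wv$ is regular, then $uwv$ is feasible and
$$\rho=\frac{b(uw)A_v\mathbf 1}{b(w)A_v\mathbf 1}\quad\text{satisfies}\quad|1-\rho|\le\sqrt q.\tag{6}$$

Let $v'x$ be a prefix of $v$, and assume by induction that $uwv'$ is feasible. By (3), both $P(x\mid uwv')$ and $P(x\mid wv')$ are within $q^i\le q\,P(x\mid w')$ of $P(x\mid w')$. The first is therefore positive, which continues the induction. The logarithm of their ratio is at most $\ln\frac{1+q}{1-q}\le3q$ in absolute value.

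As $\rho$ is the product of these ratios, $|\ln\rho|\le3Lq$. This gives (6) for large $T$, because $L=O(\ln T)$ and $q\le T^{-\sigma}$.

*Step 2: Removing the division.* For $I\le j\le J-i$, write $y_{j:1}=uwv$, where $v$ has $\ell_j\ge1$ blocks, $w$ has $i$ blocks, and $u$ may be empty. When $uw$ is feasible and $wv$ is regular, define
$$F_j=\mu(a,uwv)\big(1-(1-\rho)^{2J}\big).$$
By (6),
$$|F_j|\le1\qquad\text{and}\qquad|F_j-\mu(a,y_{j:1})|\le q^J.\tag{7}$$
With $x$ the last letter of $v$, the three quantities
$$\rho\,\mu(a,uwv)=\frac{b(uw)A_vc_{a,x}}{b(w)A_v\mathbf 1},\qquad1-\rho=b(uw)\Big(\mathbf 1-\frac{A_v\mathbf 1}{b(w)A_v\mathbf 1}\Big),\qquad1=b(uw)\mathbf 1$$
are linear forms in $b(uw)$, with coefficients that depend only on $(a,wv)$. Also, $F_j=\rho\,\mu(a,uwv)\sum_{k=0}^{2J-1}(1-\rho)^k$. Each term of this sum is a product of $2J$ such forms. Therefore
$$F_j=\big\langle b(uw)^{\otimes2J},\ \psi_j(a,wv)\big\rangle\tag{8}$$
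for some vector $\psi_j(a,wv)$ of dimension $H^{2J}$.

*Step 3: Increments are small and have low rank.* Let $j>I$. A row index and a column index at scale $j$ share the blocks $y_{\ell_j+i:\ell_j}$. Fix these blocks, and consider all feasible rows and all regular columns that agree with them. Each such row and column together determine $(a,y_{j:1})$.

We have $\ell_{j-1}\in\{\ell_j-1,\ell_j\}$. At both scales $j$ and $j-1$, the word $uw$ is thus a factor of the row, hence feasible. At both scales, the word $wv$ is a suffix of the column word, hence regular. So $F_j-F_{j-1}$ is defined on the whole rectangle of such rows and columns.

By (8), this matrix has rank $r\le2H^{2J}$. By (3) and (7), its entries are at most $2q^J+2q^{j-1}\le4q^{j-1}$ in absolute value.

Choose $r$ of its rows spanning a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Each entry is then the inner product of a vector of norm at most $\sqrt r$, attached to its row, and a vector of norm at most $4\sqrt r\,q^{j-1}$, attached to its column. Since $4rq^{j-1}\le B_j$, we can rescale so that each entry is $B_j$ times an inner product of vectors of norm at most $1$.

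Each index determines its shared blocks, so these vectors can be chosen separately for each rectangle. We attach the zero vector to all other indices, and let $Y_j^\star$ be the Gram matrix of all the vectors.

*Step 4: Telescoping.* Let $\vartheta^\star=F_I$ where it is defined, and $0$ elsewhere. Take a round of class $i$, on $\mathcal E$. Its rows are feasible, and its columns are regular by Lemma A.2. The sum defining $f_{\Theta^\star}$ therefore telescopes to $F_{J-i}$. We conclude by (7) and (4). ∎

### A.4 The Regression Bound

Let $V=(2+\sum_jB_j)^2+C_\eta$. This bounds the conditional expected squared loss of any prediction made in Box A.

**Lemma A.4.** For a group $G$ of class $i$ and the comparator $f_{\Theta^\star}$,
$$\mathbb E[\mathrm{Reg}_G]\le33V\Big(Kn^I(2+\ln T)+\sum_jB_j\sqrt{D_jT_i}\Big).$$

*Proof.* Let $W=\mathrm{Id}+Y_j$. Hadamard's inequality gives $0\le\ln\det W\le D_j$. The second derivative of $-\ln\det$ at $W$, in a symmetric direction $E$, is $\|W^{-1/2}EW^{-1/2}\|_F^2$. It is at least $\|E\|_{\max}^2/4$, because
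$$|E_{kl}|\le\sqrt{W_{kk}W_{ll}}\;\|W^{-1/2}EW^{-1/2}\|_F\qquad\text{and}\qquad W_{kk}\le2.$$

Fix $t\in G$ and a parameter $\Theta$. Let $\Delta=f_\Theta-f_{\Theta_t}$, and let $E_j$ be the differences between the matrices of $\Theta$ and those of $\Theta_t$. The optimality of $\Theta_t$ and Taylor's formula give
$$\Phi_t(\Theta)-\Phi_t(\Theta_t)\ge\sum_{s\in G,\,s<t}\Delta(z_s)^2+\sum_j\frac{\lambda_j}8\|E_j\|_{\max}^2.$$

Let $k_t$ be the number of earlier rounds of $G$ that used the same table entry as $z_t$. For each such round $s$, we have $|\Delta(z_t)|\le|\Delta(z_s)|+2\sum_jB_j\|E_j\|_{\max}$. Averaging over these rounds and applying the Cauchy–Schwarz inequality, we obtain
$$\Phi_t(\Theta)-\Phi_t(\Theta_t)\ge\frac{\Delta(z_t)^2}{\tau_t},\qquad\text{where }\tau_t=\frac1{k_t}+32\sum_j\frac{B_j^2}{\lambda_j}.\tag{9}$$
This also holds when $k_t=0$, with $\tau_t=\infty$.

Write $\xi_t=\hat r_t(a_t)-r_t(a_t)$. By (9), adding the loss of round $t$ to $\Phi_t$ raises its minimum by at least
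$$\inf_{u\in\mathbb R}\Big\{\frac{u^2}{\tau_t}+(\xi_t+u)^2\Big\}=\frac{\xi_t^2}{1+\tau_t}\ge\xi_t^2-\min\{1,\tau_t\}\,\xi_t^2.$$
We sum over $G$ and bound the final minimum by the value at $\Theta^\star$. This gives
$$\mathrm{Reg}_G\le\sum_j\lambda_jD_j+\sum_{t\in G}\min\{1,\tau_t\}\,\xi_t^2.$$
The table has $Kn^I$ entries and $|G|\le T_i$, so
$$\sum_{t\in G}\min\{1,\tau_t\}\le Kn^I(2+\ln T)+32\,T_i\sum_j\frac{B_j^2}{\lambda_j}.$$
Finally, $\xi_t^2$ has conditional expectation at most $V$ given the past, $x_t$ and $a_t$. The choice of $\lambda_j$ yields the claim. ∎

### A.5 Conclusion of the Proof

Apply Lemma A.1 to a group of class $i$, with $g=q^{i-J}$ and the comparator of Lemma A.3. The complement of $\mathcal E$ contributes at most $gV$. Together with Lemma A.4, this bounds the expected pseudo-regret of the group by
$$(2K+13)\,T_i\,q^{J-i}+34\,q^{i-J}V\Big(Kn^I(2+\ln T)+\sum_jB_j\sqrt{D_jT_i}\Big).$$
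There are at most $JL$ groups. We substitute the values of $T_i$, $B_j$ and $D_j$, and note that $I\le i+j\le J$. Up to constants, logarithms and a factor $K(1+C_\eta)H^{6J}$, the total is at most
$$Tq^{J-2}+q^{-J-\kappa I}+\sqrt T\max_{I\le k\le J}q^{-J+k(1-\kappa/4)-2-\kappa/2}.$$

Recall that $\gamma T^{-\sigma}\le q\le T^{-\sigma}$. Up to $O(\sigma)$, with a constant depending only on $\kappa$, the first two terms have exponent $1-\beta$ in $T$. The third has exponent
$$\max\Big\{\frac12+\beta+s\Big(\frac\kappa4-1\Big)\ :\ \frac{1-2\beta}\kappa\le s\le\beta\Big\}.$$
The expression is affine in $s$, so it suffices to check the endpoints.

- At $s=\beta$, it is at most $1-\beta$ if and only if $\beta\le2/(\kappa+4)$.
- At $s=(1-2\beta)/\kappa$, it is at most $1-\beta$ if and only if $\beta\le(\kappa+4)/(6\kappa+8)$.

Our $\beta=1-\alpha_+$ is the smaller of these two thresholds. Taking $\sigma$ small proves the regret bound.

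**Running time.** The table and the matrices have size polynomial in $K$ and $T$. The ellipsoid method finds a parameter within $T^{-2}$ of the minimum of $\Phi_t$ in polynomial time, and this accuracy suffices. Indeed, rounds with $\tau_t\ge1$ were already charged $V$ in Lemma A.4. In the other rounds, (9) shows that the prediction at $z_t$ moves by at most $1/T$. This adds at most $2\sqrt V$ to $\mathbb E[\mathrm{Reg}_G]$. ∎

## Appendix B. Proof of Theorem 4.2

Suppose that a polynomial-time strategy satisfies $\mathbb E[R_T]\le CS^CT^\alpha$ with $\alpha<\alpha_-$. Since $\alpha_-=(1/2+1/\kappa)/(1/2+2/\kappa)$, we can fix $k\ge3$ such that
$$2C+\alpha\Big(\frac k2+\frac{2(k+1)}\kappa\Big)<\frac k2+\frac{k+1}\kappa-1.\tag{10}$$
We turn the strategy into a test for noisy $k$-XOR on $N$ variables. The symbol $\asymp$ hides constants that depend on $k$, $X$ and $\gamma$.

In this appendix, $n=X^m$ is the largest power of $X$ with $kn\le N$. Choose $k$ disjoint sets of $n$ variables and identify each with $\mathcal X^m$. The secret then defines functions $\zeta_1,\dots,\zeta_k:\mathcal X^m\to\{\pm1\}$.

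A sample is *usable* if it has one variable in each set, which happens with probability at least $(kX)^{-k}$. A usable sample consists of a uniform tuple $(u_1,\dots,u_k)$ and a sign with mean $\delta\prod_j\zeta_j(u_j)$.

### B.1 The Hard Instances

Name two of the contexts $0$ and $1$. A *codeword* is a word
$$0^{m+1}\,1u_1\,1u_2\cdots1u_k\,1,\qquad u_1,\dots,u_k\in\mathcal X^m,$$
of length $\ell=(k+1)(m+1)+1$. Its *payload* is $(u_1,\dots,u_k)$ and its *parity* is $\prod_j\zeta_j(u_j)$.

As in the synchronizing codes of Gilbert (1960), two occurrences of codewords cannot overlap. Indeed, any $m+1$ consecutive positions that start inside a codeword, after its first letter, include one of the displayed $1$'s.

Consider a deterministic automaton that stores the number of letters read, the unfinished part of the current $u_j$, and the product of the signs $\zeta_j(u_j)$ completed so far. It moves to an absorbing dead state as soon as its input is not a prefix of a codeword. It needs at most $2\ell n+2$ states.

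Let the contexts be independent and uniform, and start the automaton in the dead state. At each round, independently with probability $1-\gamma$, the automaton is *reset* to its initial state. It then reads $x_t$. The hidden state $h_t$ is the pair formed by the resulting state of the automaton and $x_t$, and it emits $x_t$.

Resets are independent of contexts. Two copies that use the same contexts and resets agree from the first reset on. Hence Assumption 2.2 holds with rate $\gamma$.

The actions are $\pm1$, and $\varphi(a,x)=a$. Let $\theta^\star_h$ be the parity if the automaton has just completed a codeword, and $0$ otherwise. The reward is $r_t(a)=a\,\omega_t$, where $\omega_t$ is a fresh random sign. Its mean is $\theta^\star_{h_t}$ in model (1) and $\mu_t(1)$ in model (2). Assumption 2.1 holds with $C_\eta=1$, and $S\le n^2$ for large $N$.

Let $\mathcal O$ be the set of rounds at which an occurrence of a codeword ends, and let $\chi_t$ be the parity of that codeword. The automaton completes a codeword at $t$ exactly when $t\in\mathcal O$ and the last reset took place at $t-\ell+1$. This reset event has probability
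$$\delta=(1-\gamma)\gamma^{\ell-1}\asymp n^{-(k+1)/\kappa}.$$

Because occurrences are disjoint, the reset events of different occurrences are independent. In both models, the $\omega_t$ are therefore independent given the contexts and the secret. They have mean $\delta\chi_t$ on $\mathcal O$ and mean $0$ elsewhere. In particular,
$$R_T=\delta\sum_{t\in\mathcal O}(1-a_t\chi_t).\tag{11}$$

### B.2 The Reduction

Take $T=\lceil n^{k/2}/\delta^2\rceil$ and let $Z=|\mathcal O|$. A codeword has $m+k+2$ prescribed letters, so
$$\bar Z=\mathbb E[Z]=(T-\ell+1)X^{-(m+k+2)}\asymp n^{k/2-1}/\delta^2.$$
Occurrences at two given positions are either incompatible or independent. Hence $\mathrm{Var}(Z)\le\bar Z$, and $Z/\bar Z\to1$ in probability.

The test receives $Q=\lceil4(kX)^k\bar Z\rceil$ samples with bias $\delta$. Since $Q\delta^2\asymp N^{k/2-1}$, Assumption 2.3 applies. With probability tending to $1$, at least $Z$ samples are usable, so we may argue as if the supply were unlimited. The test proceeds as follows.

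1. Draw $T$ independent uniform contexts and locate the occurrences of codewords.
2. Overwrite each payload with the tuple of a new usable sample. At the last round $t$ of that occurrence, let $\omega_t$ be the sign of the sample. Use fair signs at all other rounds.
3. Run the strategy on these contexts, with rewards $a\,\omega_t$.
4. Reject the null hypothesis if $\Sigma=\sum_{t\in\mathcal O}a_t\omega_t$ exceeds $\delta\bar Z/2$.

This takes time polynomial in $N$.

Changing payloads destroys no occurrence. It creates none either, since a new occurrence would overlap an existing one. Thus, given $\mathcal O$ and the letters outside the payloads, the original payloads are independent and uniform. Step 2 therefore preserves the law of the contexts. When a secret is present, the strategy faces exactly the instance of Appendix B.1.

Under the null hypothesis, $\Sigma$ is a sum of martingale increments and has second moment $\bar Z$. When a secret is present, (11) gives
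$$\Sigma=\delta Z-R_T+\sum_{t\in\mathcal O}a_t(\omega_t-\delta\chi_t),$$
and the last sum has second moment at most $\bar Z$ for the same reason. Now $\sqrt{\bar Z}=o(\delta\bar Z)$, because $\delta^2\bar Z\to\infty$. By (10),
$$\mathbb E[R_T]\le Cn^{2C}T^\alpha=o(\delta\bar Z).$$
Since $R_T\ge0$, the ratio $\Sigma/(\delta\bar Z)$ tends in probability to $1$ when a secret is present. Under the null hypothesis it tends to $0$. Both error probabilities vanish, which contradicts Assumption 2.3. ∎

**Remark B.1 (constant noise).** If Assumption 2.3 is granted only for a constant bias $\delta_0$, the same proof gives $\alpha_{\rm poly}\ge\kappa/(\kappa+2)$. This exceeds $3/4$ for $\kappa>6$.

To see it, take $T=\lceil n^{k/2}/\delta\rceil$. Mark each occurrence independently with probability $\delta/\delta_0$, use samples only at marked occurrences, and restrict $\Sigma$ to them. The strategy faces the same instance. Only $O(\delta\bar Z)=O(n^{k/2-1})$ samples are needed, and $\Sigma-\delta Z+R_T$ has second moment $O(\delta\bar Z)$. For $\alpha<\kappa/(\kappa+2)$ and $k$ large, we again have $\mathbb E[R_T]=o(\delta\bar Z)$.

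## Appendix C. Proof of Proposition 4.4

Take $L=\lceil\ln T/\ln(1/\gamma)\rceil$ and $g=\sqrt T$, and let the groups be the residues modulo $L$. By Lemma A.1, it suffices to bound the squared error of a comparator and the regression regret against it.

### C.1 Unlimited Computation

**A finite class.** Round the entries of the $A_x$ down to multiples of $1/(XHLT)$, and those of the $c_{a,x}$ toward zero to multiples of $1/T$. Let $f^\star(a,w)$, for $w\in\mathcal X^L$, be the value of $\mu(a,w)$ computed from the rounded parameters, or $0$ if it is undefined. It belongs to a known class $\mathcal C$ of functions with values in $[-1,1]$, and $\ln|\mathcal C|\le\mathrm{poly}(S,\ln T)$.

Let $P(w)=p_0A_w\mathbf 1$, and let $P'(w)$ be its rounded version. Rounding only removes mass, at most $1/(LT)$ per step. Hence $\sum_w(P(w)-P'(w))\le1/T$ and, for feasible $w$,
$$|f^\star(a,w)-\mu(a,w)|\le2\big(1-P'(w)/P(w)\big)+1/T.$$
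At any round, the window equals $w$ with probability at most $HP(w)$. Together with (4), this gives $\sum_t\mathbb E\big[(f^\star(z_t)-\tilde\mu_t(a_t))^2\big]=O(H)$.

**Aggregation.** We use weights in the style of Catoni (2012). In each group, give weight $1$ to every $f\in\mathcal C$ and predict the weighted average $\hat r$. Let $V'=16+4C_\eta$. After observing the reward $r$, multiply the weight of $f$ by $1+u_f+u_f^2$, where
$$u_f=\frac{(\hat r-r)^2-(f-r)^2}{4V'}$$
and all functions are evaluated at $z_t$.

The weighted average of $u_f$ equals that of $-(\hat r-f)^2/(4V')$. Moreover, $\mathbb E[u_f^2\mid\mathcal G_t]\le(\hat r-f)^2/(16V')$. The total weight is thus a supermartingale. Since $\ln(1+u+u^2)\ge u-u^2$ for all real $u$, Jensen's inequality gives
$$\sum_{t\in G}\mathbb E\big[u_{f^\star}-u_{f^\star}^2\big]\le\ln|\mathcal C|.$$
We bound $(\hat r-f^\star)^2$ by $2(\hat r-\tilde\mu_t)^2+2(f^\star-\tilde\mu_t)^2$ and use (5). This yields
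$$\mathbb E[\mathrm{Reg}_G]\le8V'\ln|\mathcal C|+2\sum_{t\in G}\mathbb E\big[(f^\star(z_t)-\tilde\mu_t(a_t))^2\big],$$
and part (a) follows.

### C.2 Supplied Beliefs

The comparator $f_t(a)=\hat b_t\,c_{a,x_t}$ is linear in the features $\hat b_t\otimes\varphi(a,x_t)$, with parameter $\theta^\star=(\theta^\star_h)_h$. By (4), its total expected squared error is at most $2U_T+8/T$.

In each group, run the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Let $\phi_t$ be the feature of the action played, and let $\Gamma_t=\mathrm{Id}+\sum_{s\in G,\,s\le t}\phi_s\phi_s^\top$. For every sequence of rewards, this forecaster satisfies
$$\mathrm{Reg}_G\le\|\theta^\star\|_2^2+\sum_{t\in G}r_t(a_t)^2\,\phi_t^\top\Gamma_t^{-1}\phi_t,\qquad\text{where}\qquad\sum_{t\in G}\phi_t^\top\Gamma_t^{-1}\phi_t\le dH\ln(1+T).$$
The conditional second moment of $r_t(a_t)$ is at most $1+C_\eta$. Therefore $\mathbb E[\mathrm{Reg}_G]\le\mathrm{poly}(S,\ln T)$, and part (b) follows. ∎
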